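# Exact size of the saturation gap for coupled LDPC chains of large degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $(l,r,w,L)$ ensemble couples regular LDPC codes of degrees $l<r$ across a window of size $w$. Hassani, Macris and Mori conjectured that the iterative threshold $h_{\rm it}$ of the replica equations for its growth rate tends to the Maxwell value $h_c$, and they expected the remaining wiggles to be exponentially small in $w$. We find the exact size of the gap for long chains in the range $l\ll w\ll l^2$. At high rate, $l/r\le e^{-15w/l}$, we prove
$$h_{\rm it}-h_c\sim\frac{2\pi}{\ln 2}\exp\Big(-\frac{\pi^2}{\ln 2}\,\frac wl\Big).$$
On the erasure channel, in the same range and at every rate, the relative gap between the belief propagation threshold and capacity is asymptotic to $\kappa\,(w/l)\,e^{-2\pi^2w/l}$ with $\kappa>0$. For that channel we also show that chains of growing degree approach capacity if and only if $w/l\to\infty$. At a fixed rate, the smallest gap to capacity over all degrees is $\exp(-\Theta(\sqrt w))$.

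## I. Introduction

Spatially coupled low-density parity-check (LDPC) codes go back to Felström and Zigangirov [2]. Kudekar, Richardson and Urbanke proved that the belief propagation (BP) threshold of a long $(l,r,w,L)$ chain tends to the Maxwell threshold of the underlying ensemble as $w$ grows [3], [4]. At finite $w$, small wiggles are observed around the Maxwell line, and they keep the two thresholds apart. On the erasure channel the gap is $O(1/w)$ at fixed degrees [5], and numerical evidence points to exponential decay [3].

Hassani, Macris and Mori [1] found the same picture for the growth rate of the weight distribution. There the channel parameter is replaced by a field $h$ conjugate to the weight. They conjectured that $h_{\rm it}\to h_c$, and deduced from this the conjecture that the growth rate becomes concave. By analogy with Curie–Weiss chains they expected exponentially small wiggles. Their table of thresholds contains a further hint: at fixed $w$, the gap $h_{\rm it}-h_c$ increases with the degree.

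We ask how small the gap can be, and give matching upper and lower bounds for $l\ll w\ll l^2$. They hold for the growth rate at high code rate and for the erasure channel at every rate. In this range the strength of the coupling is the ratio $w/l$. We know of no earlier rigorous lower bound on these gaps for growing windows.

The results do not cover $w\to\infty$ at fixed degrees. They concern the threshold of the equations of [1], and they neither use nor prove the exactness of the replica method.

## II. Models and Results

### A. Notations and preliminaries

The growth rate of the regular $(l,r)$ ensemble, $3\le l<r$, is given in [1] by
$$G(\omega)=\tfrac lr\ln\tfrac{1+z^r}{2}+\ln\big(e^h(1+y)^l+e^{-h}(1-y)^l\big)-l\ln(1+zy)-\omega h,$$
where $y=z^{r-1}$, $z=\tanh(h+(l-1)\tanh^{-1}y)$ and $\omega=\tanh(h+l\tanh^{-1}y)$. The Maxwell field $h_c$ is the value of $h$ at the point $\omega_c\in(0,1)$ where the concave hull leaves $G$. At that point $0<z<1$ and $G(\omega_c)=h_c(1-\omega_c)$.

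Asymptotic statements refer to sequences of parameters. The letters $C,\gamma$ denote positive constants that are fixed along the sequence but may change from line to line.

### B. The coupled ensemble

Variables sit at positions $-L,\dots,L$. Each edge of a variable at position $i$ goes to a check at a uniform position in $\{i,\dots,i+w-1\}$ [3].

*Growth rate.* Put $\lambda=e^{-2h}$ with $h>0$. Write the messages as $\zeta=\frac{1-z}{1+z}$ and $\eta=\frac{1-y}{1+y}$, with values in $[0,1]$. The replica equations of [1, Sec. IV] are the identities in law
$$\zeta_i=\lambda\prod_{a=1}^{l-1}\eta_{i+k_a},\qquad \eta_j=\tanh\sum_{a=1}^{r-1}\tanh^{-1}\zeta_{j-k_a}.\tag{1}$$
The $k_a$ are uniform on $\{0,\dots,w-1\}$, all inputs are independent, and $\zeta_i=0$ for $|i|>L$. Let $h_{\rm it}^{(w,L)}$ be the supremum of the fields at which (1) has a nonzero solution. It is nondecreasing in $L$, and we call its limit $h_{\rm it}$.

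*Erasure channel.* Let $\epsilon^{\rm BP}$ be the limit of the BP threshold as $L\to\infty$. The design rate tends to $R=1-l/r$, so the relative gap to capacity is
$$\Delta=1-\tfrac rl\,\epsilon^{\rm BP}.$$

### C. Main results: the size of the gap

**Theorem 1.** If $w/l\to\infty$, $w/l^2\to0$ and $l/r\le e^{-15w/l}$, then
$$h_{\rm it}-h_c=(1+o(1))\,\frac{2\pi}{\ln2}\,\exp\Big(-\frac{\pi^2}{\ln 2}\,\frac wl\Big).$$

**Theorem 2.** There is an absolute constant $\kappa\in(0,\infty)$ such that, if $w/l\to\infty$ and $w/l^2\to0$, then uniformly in $r>l$,
$$\Delta=(\kappa+o(1))\,\frac wl\,\exp\Big(-2\pi^2\,\frac wl\Big).$$

**Theorem 3.**

(a) If $r>l\to\infty$, then $\Delta\to0$ if and only if $w/l\to\infty$.

(b) Fix a rational rate $R\in(0,1)$. There is $C_R$ such that for all large $w$,
$$e^{-C_R\sqrt w}\le\inf_{l/r=1-R}\Delta\le e^{-\sqrt w/C_R}.$$

By (b), this ensemble needs a window of order $\ln^2(1/\Delta)$ to reach a gap $\Delta$ at a given rate.

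The ensembles computed in [1] lie outside the hypotheses of Theorem 1. As an illustration only, Table I shows that the formula is already close to those numbers.

| | $(3,6)$ | $(4,8)$ | $(5,10)$ |
|---|---|---|---|
| $w=2$, from [1] | 0.000 | 0.005 | 0.028 |
| $w=2$, formula | 0.001 | 0.007 | 0.030 |
| $w=3$, from [1] | 0.000 | 0.000 | 0.001 |
| $w=3$, formula | 0.000 | 0.000 | 0.002 |

*Table I. The gap $h_{\rm it}^{(w,20)}-h_c$ from [1], and the leading term of Theorem 1.*

### D. Analogies with the Curie–Weiss chain and with planar maps

For Curie–Weiss chains, Hassani, Macris and Urbanke [6] obtained the exponent of the wiggles by a perturbative computation from the complex singularities of the continuum front. That idea guides our proof. At large degree the front is much narrower than the window, and the fixed point equations reduce to an area-preserving map of the plane (Section III). The gap becomes a splitting of separatrices, which we compute near the singularity (Section IV).

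Several ideas come from dynamics. Continuation in complex time and matching at the singularity originate with Lazutkin; see [7], [8]. The use of Borel transforms follows Hakim and Mallick [9], and positivity was used by Suris [10] to show that splitting constants do not vanish. Section V uses an argument of Ushiki [11]. The estimates needed for our maps are proved below.

## III. Analysis of the $(l,r,w,L)$ ensemble

### A. A scalar recursion

Put $\tau=l/w$, $f(p)=(1-p/l)^{l-1}$ and $\Phi(p)=(1-p/l)^l$. Consider
$$x_i=f(\hat p_i),\qquad \hat p_i=\tau\sum_{j=i}^{i+w-1}g(\hat S_j),\qquad \hat S_j=c\tau\sum_{i=j-w+1}^{j}x_i\tag{2}$$
for $|i|\le L$, with $x_i=0$ for $|i|>L$. We use two models. In both, $\Gamma'=-g$ and $c_*=\Gamma(0)$; the number $\rho$ is used in Section IV.

| Model | $g(S)$ | $\Gamma(S)$ | $c_*$ | $\rho$ |
|---|---|---|---|---|
| W (weights) | $1-\tanh S$ | $\ln(1+e^{-2S})$ | $\ln2$ | $\pi/(2\ln 2)$ |
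| E (erasures) | $(1-S/r)^{r-1}$ | $(1-S/r)^r$ | $1$ | $\pi$ |

In (2) the polynomials are set to zero beyond their roots. Let $c_{\rm it}$ be the infimum of the $c$ for which (2) has a nonzero solution with values in $[0,1]$ for some $L$. The recursion is monotone, so a nonzero subsolution $x_i\le f(\hat p_i)$ produces a nonzero solution.

Model E is the density evolution of [3] with $c=\epsilon r/l$. Hence $\Delta=1-c_{\rm it}$.

**Lemma 4.** If $l\to\infty$, $l/r\to0$ and the threshold $c_{\rm it}$ of model W stays bounded, then
$$\tfrac rl e^{-2h_{\rm it}}=c_{\rm it}\,(1+O(l/r)),\qquad \tfrac rl e^{-2h_c}=\ln2+O(l/r+e^{-\gamma l}).$$

*Proof.* In (1), $x_i=\mathbb E\zeta_i/\lambda$ equals $(\frac1w\sum_{j=i}^{i+w-1}\mathbb E\eta_j)^{l-1}$. Let $X_j=\tau\sum_{i=j-w+1}^jx_i$. Then
$$\tanh(c_-X_j)\le\mathbb E\eta_j\le\tanh(c_+X_j),\qquad c_-=\tfrac{r-1}{l}\tfrac{\lambda}{1+\lambda},\quad c_+=\tfrac{r-1}l\tanh^{-1}\lambda .$$
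The upper bound uses the concavity of $\tanh$ and $\zeta\le\lambda$. The lower bound uses the convexity of $\eta$ in $y$, together with $\mathbb Ey=(\mathbb Ez)^{r-1}$ and $1-z\ge2\zeta/(1+\lambda)$.

A nonzero solution of (1) therefore forces $c_+\ge c_{\rm it}$. Conversely, let $c_->c_{\rm it}$ and take $L$ large. The iterates of (1) from $\eta\equiv1$ decrease stochastically to a solution, and their means dominate a nonzero solution of (2). This proves the first claim.

At $h=h_c$ write $z=e^{-2a}$ and $y=e^{-2S}$, so that $S=(r-1)a$ and $\tanh a=\lambda\tanh^{l-1}S$. The tangency condition becomes
$$\tfrac rl\ln(1+\lambda\tanh^lS)=(r-1)\int_S^{S+a}\tanh u\,du-\ln\cosh S .$$
The left side is at most $\frac2lS\tanh S$. The right side lies between $\int_0^Su\cosh^{-2}u\,du$ and $\ln 2$. Hence $S\ge\gamma l$. The right side is then $\ln2-O(e^{-\gamma l})$ and $\tanh^lS=1-O(e^{-\gamma l})$, which gives the second claim. ∎

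### B. Fronts of a planar map

We first make the polynomials decay. Let
$$\chi_n(u)=\operatorname{erfc}\big((u-n/2)/\sqrt n\big)\big/\operatorname{erfc}(-\sqrt n/2).$$
Put $\tilde f=f\chi_l$. Put $\tilde g=g\chi_r$ in model E and $\tilde g=g$ in model W. We have $\chi_n=1+O(e^{-\gamma n})$ for $|u|\le n/8$, and $|\chi_n(x+iy)|\le2e^{(y^2-(x-n/2)_+^2)/n}$. Together with $\ln|1-u/n|\le|1-x/n|+|y|/n-1$, this gives
$$|\tilde f(u)|+|\tilde g(u)|\le Ce^{-x/2}\qquad(u=x+iy,\ x\ge1,\ |y|\le8+x/10).\tag{3}$$
On real half-lines $[-C,\infty)$, these functions are within $O(e^{-\gamma l})$ of those in (2).

If the far end of each window is ignored, (2) becomes
$$S(t+\tfrac\tau2)-S(t-\tfrac\tau2)=c\tau\tilde f(p(t)),\qquad p(t+\tfrac\tau2)-p(t-\tfrac\tau2)=-\tau\tilde g(S(t)).\tag{4}$$
Up to the cutoffs, this is the leapfrog scheme for the flow $\dot S=cf(p)$, $\dot p=-g(S)$. That flow conserves
$$H=c\Phi(p)+\Gamma(S).$$
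The *orbit of $t$* is the sequence $(S(t+n\tau),\,p(t+n\tau+\frac\tau2))$, $n\in\mathbb Z$.

For the rest of this section assume $l\to\infty$, $c\to c_\infty>0$ and $\tau\to\tau_\infty<\infty$. The *limit system* has $f=e^{-p}$, and $g=e^{-S}$ in model E. It is the flow if $\tau_\infty=0$ and the map (4) otherwise.

*The left end.* On a half-strip $\operatorname{Re}t\le-T$, $|\operatorname{Im}t|\le5$, solve
$$S(t)=c\tau\sum_{n\ge0}\tilde f(p(t_n)),\qquad p(t)=-t+\tau\sum_{n\ge0}\big[1-\tilde g(S(t_n))\big],$$
where $t_n=t-(n+\frac12)\tau$. By (3), for a large fixed $T$ the composed map is a contraction for $p+t$ in the norm $\sup e^{-\operatorname{Re}t/4}|\cdot|$. Its holomorphic fixed point, continued to the right by (4), is the *front*. It is real for real $t$.

The front converges to the limit front along horizontal half-lines near which the latter is holomorphic, uniformly for endpoints in a compact set. If $\tau_\infty=0$, the error is
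$$O(\tau^2+1/l+|c-c_\infty|).\tag{5}$$
Indeed, the sums are midpoint rules, $\tilde f(p)-e^{-p}=O(l^{-1}e^{-\operatorname{Re}p/4})$ on the half-strip, $\tilde g$ is within $O(|S|/l)$ of its limit near $0$, and leapfrog has order two over bounded times [12].

*The right end.* Fix a large $b$ and then a large $T'$. Call an orbit *outgoing* if it enters the region
$$|\operatorname{Re}p|<b,\quad|\operatorname{Im}p|<\tfrac1{30},\quad \operatorname{Re}S>T',\quad|\operatorname{Im}S|<\tfrac1{10}\operatorname{Re}S .$$
By induction and (3), each later step moves $S$ by at least $\gamma\tau$, at an angle below $1/20$, while $p$ changes by $O(e^{-T'/2})$ in total. Summing the tails gives
$$p(t+n\tau+\tfrac\tau2)=q(t)+O(e^{-\gamma n\tau}),\qquad S(t+n\tau)=B(t)+n\tau c\tilde f(q(t))+O(e^{-\gamma n\tau}).\tag{6}$$
Being outgoing is an open condition. The functions $q$ and $B$ are holomorphic, and $q$ has period $\tau$. The pair $(B,q)$ determines the orbit, by the analogous contraction at $+\infty$.

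These tail bounds are uniform. So if the limit orbits from a compact set are outgoing, then eventually ours are too, and $(B,q)$ converges uniformly. This applies to a complex neighbourhood of the real axis, because on real limit orbits $p$ decreases and $S$ grows at least linearly. In particular, for real $t$,
$$p(t)=\max(-t,0)+O(1),\qquad S(t)\ge\gamma t-C.\tag{7}$$

**Lemma 5.** For real $t$,
$$c\Phi(q(t))+\frac1\tau\int_{t-\tau}^t[q(t)-q(s)]B'(s)\,ds=c_*+O(e^{-\gamma l}).$$
For the limit map the same holds with $\Phi(q)=e^{-q}$ and no error term.

*Proof.* Let $\tilde\Phi$ and $\tilde\Gamma$ be the integrals of $\tilde f$ and $\tilde g$ up to $+\infty$. By (4), the derivative of
$$c\tilde\Phi(p(t-\tfrac\tau2))+\tilde\Gamma(S(t))+\frac1\tau\int_{t-\tau}^t[p(t-\tfrac\tau2)-p(s+\tfrac\tau2)]S'(s)\,ds$$
vanishes. At $-\infty$ this quantity equals $\tilde\Gamma(0)$. Evaluate it at $t+n\tau$, insert (6) and let $n\to\infty$. The term proportional to $n$ is the integral over one period of a function of $q(s)$ times $q'(s)$, so it vanishes. ∎

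### C. Comparison with the chain

**Lemma 6.** There is $\gamma_0>0$ for which the following eventually hold, with maxima taken over real $t$. If $\max q\ge e^{-\gamma_0l}$, then $c\ge c_{\rm it}$. If $\max q\le-e^{-\gamma_0l}$, then $c\le c_{\rm it}$.

*Proof.* For real $t$ put $t_j=t+j\tau$, $S_j=S(t_j)$ and $p_j=p(t_j-\frac\tau2)$. A window spans $l$ units of $t$. On $\mathbb Z$ define the profiles
$$\underline x_i=f(p_i)\mathbf 1\{p_i\le l/4\},\qquad \overline x_i=f(\min(p_i,l/4)).$$
Both equal $\tilde f(p_i)+O(e^{-\gamma l})$. Compute $\hat S$ and $\hat p$ from either one.

If $t_j\le l/4$, then (3) and (7) give $\hat S_j=S_j+O(e^{-\gamma l})$. Otherwise $\hat S_j$ and $S_j$ both exceed $\gamma l$. In either case $g(\hat S_j)=\tilde g(S_j)+O(e^{-\gamma l})$, so $\hat p_i=p_i-p_{i+w}+O(e^{-\gamma l})$. It follows that
$$\hat p_i=p_i-q(t)+O(e^{-\gamma l})\quad\text{if }t_i\ge-l/2,\qquad \hat p_i,\,p_i>l/4\quad\text{otherwise}.$$
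Take $\gamma_0=\gamma/2$.

If $q(t)\ge e^{-\gamma_0l}$, then $\underline x$ is a subsolution. Cut it far to the right and attach its mirror image. The recursion is symmetric under reflection, and the checks near the junction still have $\hat S_j\ge\gamma l$. So the same estimates hold, and we get a nonzero subsolution on a finite chain.

If $\max q\le-e^{-\gamma_0l}$, then $\overline x$ is a strict supersolution for every $t$, and it is continuous in $t$. Let $x$ solve (2). For large $t$ we have $\overline x>1\ge x$ on $[-L,L]$. As $t$ decreases, a first contact with $x$ is impossible by monotonicity and strictness. Letting $t\to-\infty$ gives $\|x\|_\infty\le(3/4)^{l-1}$. Since $1-g(S)\le S$, we also have $\|x\|_\infty\le(cl\|x\|_\infty)^{l-1}$. Hence $x=0$. ∎

## IV. Analysis of the front in complex time

Throughout this section $\tau\to0$, $1/l=o(\tau)$ and $c-c_*=o(\tau)$. The first two conditions say that $l\ll w\ll l^2$. The error (5) is now $o(\tau)$. Let $\bar q$ be the mean of $q$ over a real period.

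**Proposition 7.** We have $\max q-\bar q\sim D$, where
$$D=\frac{4\pi}{\ln2}\,e^{-2\pi\rho/\tau}\ \text{ in model W},\qquad D=\frac\kappa\tau\,e^{-2\pi\rho/\tau}\ \text{ in model E}.$$

### A. The singularity of the limit front

**Lemma 8.** There is $t_0$ with $\operatorname{Im}t_0=\rho$ such that the limit front is holomorphic near $\{0\le\operatorname{Im}t\le\rho\}\setminus\{t_0\}$. As $\operatorname{Re}t\to+\infty$ in this strip, $p\to0$ and $S-c_*t$ tends to a constant.

*Proof.* In model E, $S=\ln(1+e^t)$, $p=\ln(1+e^{-t})$ and $t_0=i\pi$.

In model W, the relation $H=\ln2$ gives $\dot S=c_*e^{-p}=\ln(1+\tanh S)$. In the strip $|\operatorname{Im}S|<\pi/2$ this field vanishes only at $0$. Its imaginary part has the sign of $\operatorname{Im}S$, and it grows at most linearly away from $\pm i\pi/2$. So the backward flow preserves the strip, and by the Schwarz lemma it converges to $0$.

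For large $\operatorname{Re}S$ we have $t=S/\ln2+\text{const}+o(1)$, with a real constant. The half-line $i\pi/2+(0,\infty)$ is an orbit, so $\operatorname{Im}t=\rho$ on it. Going backward, this orbit reaches $i\pi/2$ at a finite time $t_0$. The orbits below it cover $0\le\operatorname{Im}t<\rho$.

Finally let $u=S-i\pi/2$. Then $t-t_0\sim u/\ln(1/u)$ and $d\ln(t-t_0)/d\ln u\to1$ as $u\to0$. Inverting continues the front around $t_0$ from below, up to the segment on its left. There $\operatorname{Im}S\le\pi/2$ and $\operatorname{Im}\dot S>0$, so the backward orbit lies in the open strip. ∎

### B. Approaching the singularity

Fix a small $d>0$. By Lemma 8 the orbit of $t$ is outgoing for $0\le\operatorname{Im}t\le\rho-d$. For greater heights we may assume $-d-\tau\le\operatorname{Re}(t-t_0)\le-d$, by periodicity. Put $s=(t-t_0)/\tau$ and follow the orbit for $\lfloor2d/\tau\rfloor$ steps, past the singularity.

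On this stretch $S,p=O(\ln l)$. The cutoffs therefore change each step by less than any power of $\tau$. This is absorbed in the errors below, and we compute with $f$ and $g$. We evaluate $H$ at $S$ and at the average of the two adjacent values of $p$. In these variables one step is a symmetric splitting of the flow.

Put $A=c\Phi(p)$. The time since the singularity is $\mathcal T=\int dS/(cf)$, taken along a level curve of $H$. Explicitly,
$$\mathcal T=\frac{u}{cf(p)}\int_0^1\Big(1+\frac1A\ln\frac{1-e^{-2u}}{1-e^{-2xu}}\Big)^{1/l-1}dx\qquad\text{(W)},$$
$$\mathcal T=\frac{1-S/r}{cf(p)}\int_0^1x^{-1/l-1/r}\Big(1-(1-x)\frac HA\Big)^{1/l-1}dx\qquad\text{(E)}.$$
The first expression is holomorphic for small $u$ and large $\operatorname{Re}A$. The second is holomorphic for $|H/A|\le1/2$. Along the flow $\dot{\mathcal T}=1$.

Suppose $|\mathcal T|\le3d$ and $|H|\le2$, with branches followed continuously below $t_0$. In model W, $A=\ln(1/|u|)+O(1)$ and $\mathcal T\approx u/A$. In model E, $\mathcal T\approx1/A$. The relative errors are small with $d$. At fixed $H$, the derivative of $\ln\mathcal T$ with respect to $\ln u$ (W) or $S$ (E) is close to $1$. Hence $(\mathcal T,H)$ are coordinates.

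Let $\sigma=\mathcal T/\tau$. By (5), the orbit starts with $\sigma=s+o(1)$ and $H=c_*+o(1)$. As long as $|\sigma|$ is large, one step gives
$$\sigma^+=\sigma+1+O(|\sigma|^{-2}),\qquad H^+-H=\begin{cases}O(|\sigma|^{-3})&\text{(W)},\\ O(\tau^{-1}|\sigma|^{-4})&\text{(E)}.\end{cases}\tag{8}$$

To prove (8), take a bidisc around the current point. Its radii in $(S,p)$ are a small constant times $(|u|,1/|A|)$ in model W, and a small constant in model E. After rescaling it to unit size, both parts of the vector field, multiplied by $\tau$, are $O(1/|\sigma|)$. A symmetric splitting agrees with the flow to second order, so Cauchy's estimate in the step size bounds their difference by $O(|\sigma|^{-3})$. On the bidisc $\sigma$ varies by $O(|\sigma|)$, while $H$ varies by $O(1)$ in model W and by $O(1/(\tau|\sigma|))$ in model E. A second Cauchy estimate gives (8).

Choose $\delta>0$ small, depending on $d$. Suppose that at the last step $j$ we have $\sigma=s+j+O(1)$ and $|H-c_*|\le\delta$. The orbit is then close to the limit front on the right of $t_0$. It is outgoing, and since the limit flow conserves $H$,
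$$q(t)=-\ln(H/c_*)+o(1).\tag{9}$$

We will find $K=O(\ln(1/\tau))$ such that this happens whenever $\operatorname{Im}s\le-K$. We will also show that, uniformly on $\operatorname{Im}s=-K$, the final value of $H$ is $c_*+J(s)+o(1)$, where
$$J(s)=\frac{-2\pi i\,e^{-2\pi is}}{1-e^{-2\pi is}}\quad\text{(W)},\qquad J(s)=\frac{\kappa}{2\tau}\,e^{-2\pi is}\quad\text{(E)}.\tag{10}$$

### C. Passing the singularity in model W

Let $K$ be a large constant. For $\operatorname{Im}s\le-K$, induction with (8) gives $\sigma_j=s+j+O(1/K)$ and $H=c_*+O(K^{-2})$ throughout. So these orbits are outgoing.

Now let $\operatorname{Im}s=-K$ and fix $M\gg K$. The steps with $|\operatorname{Re}(s+j)|>M$ change $H$ and $\sigma_j-j$ by $O(1/M)$. During the remaining steps $|A|\to\infty$, and each step changes $p$ by $O(1/|A|)$. Thus $P=cf(p)$ is constant up to a factor $1+o(1)$, and
$$u_j/(\tau P)=s+j+O(1/M)+o(1).$$

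Since $g=-1/u+O(1)$, the total change of $A$ over these steps is $-\sum_j1/(s+j)+O(1/M)+o(1)$. The change of $\Gamma=\ln 2u+O(u)$ is $i\pi+O(K/M)+o(1)$. Letting $M\to\infty$, the change of $H$ is $i\pi-\pi\cot\pi s+o(1)$. This is (10).

### D. Passing the singularity in model E

Here (8) is too weak for small $|\sigma|$, and we need an accurate approximate orbit. Put
$$\beta=(1-\tfrac1l-\tfrac1r)^{-1},\qquad\mu=\beta/l,\qquad\nu=\beta/r,\qquad v=i\sigma.$$
Define $y_0,z_0$ by solving $z_0^{r-1}/y_0=-i\beta/\tau$ and $y_0^{l-1}/z_0=i\beta/(c\tau)$ as linear equations for $\ln y_0,\ln z_0$, with principal logarithms on the right. Then $y_0,z_0\to1$. The solution of the flow with $H=0$ and $\mathcal T=\tau\sigma$ is
$$p_0=l(1-y_0v^{-\mu}),\qquad S_0=r(1-z_0v^{-\nu}).$$

For functions $p_a,S_a$ of $\sigma$, define the residuals
$$R_1(\sigma)=p_a(\sigma+\tfrac12)-p_a(\sigma-\tfrac12)+\tau g(S_a(\sigma)),$$
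$$R_2(\sigma)=S_a(\sigma+\tfrac12)-S_a(\sigma-\tfrac12)-c\tau f(p_a(\sigma)),$$
and put $N(\sigma)=(S_a'R_1)(\sigma)-(p_a'R_2)(\sigma+\frac12)$.

**Lemma 9.** There are an absolute constant $\kappa>0$ and holomorphic functions $p_a,S_a$ on a fixed lower half-plane such that:

1. $p_a-p_0$ and $S_a-S_0$ are $O(|\sigma|^{-2})$, and their derivatives are $O(|\sigma|^{-3})$;
2. $|R_1|+|R_2|\le Ce^{-6|\operatorname{Im}\sigma|}|\sigma|^{-3}$;
3. $\sum_{j\in\mathbb Z}N(s+j)=(\kappa/2+o(1))e^{-2\pi is}+O(e^{-4\pi|\operatorname{Im}s|})$.

*Proof.* Write $\mathcal L\mathsf a=\int_0^\infty e^{-v\xi}\mathsf a(d\xi)$. On such transforms, the central difference in $\sigma$ equals the derivative times the multiplier $2\sin(\xi/2)/\xi$. We invert this multiplier only up to $\xi=6<2\pi$.

Choose a smooth $m\ge1$ that equals $\xi/(2\sin(\xi/2))$ on $[0,6]$, is at most that function on $[6,2\pi)$, and equals $1$ on $[6.2,\infty)$. Then
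$$k(\xi)=\frac1{m(\xi)}-\frac{2\sin(\xi/2)}{\xi}$$
is nonnegative, vanishes on $[0,6]$ and is positive on $[6.2,\infty)$. The operator with multiplier $m$ is $\mathsf M=1+\mathsf Q\,\partial_v^2$. Here $\mathsf Q$ is convolution along vertical lines with a Schwartz function, because $(m-1)/\xi^2$ extends to a smooth even function of compact support.

On $\operatorname{Re}v\ge K_0$ we solve
$$U=\mu\int_v^\infty\mathsf M[V^{r-1}],\qquad V=\nu\int_v^\infty\mathsf M[U^{l-1}],\tag{11}$$
with integrals along the ray through $v$. Write $U=v^{-\mu}(1+\phi/l)$ and $V=v^{-\nu}(1+\psi/r)$. The first equation becomes
$$\phi=\beta v^\mu\int_v^\infty x^{-\mu-1}\big[(1+\psi(x)/r)^{r-1}-1\big]dx-\beta v^\mu\,\mathsf Q\big[(V^{r-1})'\big],$$
and the second is symmetric.

Use the norm $\sup|v|^2|\cdot|$. On any fixed ball, the first term has Lipschitz constant at most $\frac12+o(1)+O(K_0^{-2})$. The second term has bounded norm at $\psi=0$, independently of $K_0$. Its Lipschitz constant is $O(1/K_0)$, as one sees by moving the derivative onto the kernel. For a large constant $K_0$ we thus have a contraction on a fixed ball.

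Set $p_a=l(1-y_0U)$ and $S_a=r(1-z_0V)$. Claim 1 follows from the bounds on $\phi,\psi$ and from differentiating (11). Substitution also gives $R_1,R_2=O(|\sigma|^{-3})$.

Next iterate (11) from $(v^{-\mu},v^{-\nu})$, which is its solution for $m\equiv1$. Products correspond to convolutions, and $m\ge1$. So every iterate exceeds the starting pair by Laplace transforms of positive measures. By Bernstein's theorem the same is true of the limit. Therefore
$$p_a'=iy_0\mathcal L\mathsf a,\qquad S_a'=iz_0\mathcal L\mathsf b,\qquad R_1=-iy_0\mathcal L[k\mathsf a],\qquad R_2=-iz_0\mathcal L[k\mathsf b],$$
where $\mathsf a\ge(1-o(1))\xi^\mu d\xi$ and $\mathsf b\ge(1-o(1))\xi^\nu d\xi$.

The measures $k\mathsf a$ and $k\mathsf b$ live on $[6,\infty)$. Hence $v^3e^{6v}R_i$ grows at most polynomially on $\operatorname{Re}v\ge K_0+2$, and it is uniformly bounded on the boundary line. The Phragmén–Lindelöf principle gives claim 2.

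Finally, $S_a'R_1=y_0z_0\mathcal L[\mathsf b*k\mathsf a]$ and $p_a'R_2=y_0z_0\mathcal L[\mathsf a*k\mathsf b]$. Both are $O(|\sigma|^{-4})$, so the two convolutions have continuous densities $n_1,n_2$, supported in $[6,\infty)$. Poisson summation gives
$$\sum_jN(s+j)=2\pi y_0z_0\,[n_1(2\pi)+n_2(2\pi)]\,e^{-2\pi is}+O(e^{-4\pi|\operatorname{Im}s|}).$$
The two terms add because the half step in $N$ contributes a factor $e^{-i\pi}$. Each of $n_1(2\pi)$ and $n_2(2\pi)$ is at least $(1-o(1))\int_0^{2\pi}k>0$.

As $l,r\to\infty$, the pair $(\phi,\psi)$ converges locally uniformly to the unique fixed point of the limiting contraction, which has no parameters. By Fourier inversion and dominated convergence, $4\pi[n_1(2\pi)+n_2(2\pi)]$ converges to an absolute constant $\kappa\in(0,\infty)$. ∎

We now prove (10) in model E. Define $K$ by $\frac\kappa{2\tau}e^{-2\pi K}=\delta/2$. Put $M=\tau^{-2/5}$ and $\varrho=e^{-6K}\asymp\tau^{3/\pi}$. Then
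$$\tau=o(\varrho),\qquad\varrho M^2=o(1),\qquad\varrho^2M^2=o(\tau),\qquad M^{-3}=o(\tau).$$
By (8), the steps with $|\sigma|\ge M$ change $H$ and $\sigma_j-j$ by $o(1)$. This settles the case $\operatorname{Im}s\le-M$.

For $-M<\operatorname{Im}s\le-K$, there remain the steps with $|\operatorname{Re}(s+j)|\le M$. Let $p_-$ be the value of $p$ half a step before $S$. Use the coordinates $(\theta,I)$ defined by
$$S=S_a(\theta),\qquad p_-=p_a(\theta-\tfrac12)-I/S_a'(\theta).$$
Their Jacobian is constant. In this region $S_a',p_a'\sim1/\theta$ and $S_a'',p_a''=O(|\theta|^{-2})$. Moreover $\tau f$, $\tau g$ and their first two derivatives are $O(1/|\theta|)$.

At both ends of the block $|\theta|\asymp M$. There Lemma 9(1) and Taylor expansion around $(S_0,p_0)$ give, for $I=O(\tau)$,
$$\sigma=\theta+O(\tau M^2+1/M),\qquad\tau H=(1+o(1))I+O(M^{-3}).\tag{12}$$

Write one step as $(\theta,I)\mapsto(\theta+1+\alpha,I^+)$. When $|I\theta|$ is below a small constant, $\alpha=O(1)$ and $I^+-I=O(|\theta|^{-2})$. Cauchy's estimate gives $\partial_I\alpha=O(|\theta|)$ and $\partial_I^2I^+=O(1)$.

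At $I=0$, the new value of $p_-$ differs from $p_a(\theta+\frac12)$ by $-R_1(\theta)$. The new $S$ differs from $S_a(\theta+1)$ by
$$\delta S=-R_2(\theta+\tfrac12)-c\tau f'(p_a(\theta+\tfrac12))R_1(\theta)+O(|R_1|^2).$$
Thus $\alpha=O(\varrho)$ and
$$I^+=S_a'(\theta+1)R_1(\theta)+p_a'(\theta+\tfrac12)\,\delta S+O(\varrho^2)=N(\theta)+O(\varrho^2).$$
The last equality uses the derivative of the definition of $R_2$.

The step preserves area, so $(1+\partial_\theta\alpha)\partial_II^+-\partial_I\alpha\,\partial_\theta I^+=1$. At $I=0$ this gives $\partial_II^+=1+O(\varrho)$, by Cauchy's estimate in $\theta$. Altogether,
$$\theta^+=\theta+1+O(\varrho+M|I|),\qquad I^+=I+N(\theta)+O(\varrho^2+|I|^2).$$

We have $N,N'=O(\varrho|\theta|^{-4})$. By induction over the $O(M)$ steps, $I=O(\varrho)$ and $\theta_j=s'+j+O(\varrho M^2)$, where $s'=s+o(1)$. The total change of $I$ is therefore
$$\sum_{j\in\mathbb Z}N(s'+j)+O(\varrho^2M^2+\varrho M^{-3})=\tfrac\kappa2e^{-2\pi is}+o(\tau).$$
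By (12) and (8), the orbit ends with $H=1+J(s)+o(1)$. Since $|J(s)|\le\delta/2$, it is outgoing. This proves (10).

### E. Proofs of Proposition 7 and Theorems 1 and 2

The function $q$ is $\tau$-periodic, real on the real axis, and holomorphic for $0\le\operatorname{Im}t\le\rho-K\tau$. Write $q=\sum_nq_ne^{-2\pi int/\tau}$. On the top line, (9) gives $q=-\ln(1+J(s)/c_*)+o(1)$.

On that line the first harmonic of $J$ has a fixed nonzero modulus. Computing the coefficients there gives
$$|q_1|\sim D/2,\qquad |q_n|\le Ce^{-2\pi n(\rho/\tau-K)}\quad(n\ge2).$$
Since $q_{-n}=\overline{q_n}$ and $K=O(\ln(1/\tau))$, the harmonics with $|n|\ge2$ sum to $o(D)$ on the real axis. Proposition 7 follows. ∎

By Lemma 8, $q\to0$ and $B'\to c_*$ uniformly on bounded real intervals. Lemma 5, applied at a maximum of $q$, gives
$$(1+o(1))\max q=(1+o(1))D-(1-c/c_*)+O(e^{-\gamma l}).$$
Here $e^{-\gamma l}=o(D)$, because $1/\tau=o(l)$. Fix $\vartheta\in(0,1)$ and take $c=c_*(1-(1\pm\vartheta)D)$. Then $\max q=(\mp\vartheta+o(1))D$. By Lemma 6, $c_{\rm it}$ lies between these two values of $c$. Hence
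$$1-c_{\rm it}/c_*\sim D.$$

In model E this is Theorem 2. In model W we have $l/r=o(D)$, since $\pi^2/\ln2<15$. Lemma 4 then gives $h_{\rm it}-h_c\sim D/2$, which is Theorem 1. ∎

## V. Analysis of the other window sizes

We prove Theorem 3, working in model E. A check with no erased neighbour recovers no bit, and any other check recovers at most one. For $L\to\infty$, this standard count gives $\epsilon^{\rm BP}\le\frac lr(1-(1-\epsilon^{\rm BP})^r)$. Hence
$$\Delta\ge R^{\,r}.\tag{13}$$
For part (a) it suffices to treat subsequences along which $\tau$ converges in $[0,\infty]$.

*Case $\tau\to0$.*  For fixed $c<1$, conservation of $H$ by the limit flow gives $q\to\ln c<0$. Lemma 6 and (13) yield $\Delta\to0$.

*Case $\tau\to\infty$.*  Take $c=1/2$, $L\ge w$ and $x\equiv1/2$ on the chain. Then
$$\hat p_i\le2\tau\sum_{n\ge1}e^{-\tau n/8}+le^{-l/8}\to0.$$
So $x$ is eventually a subsolution, and $\Delta\ge1/2$.

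*Case $\tau\to\tau_\infty\in(0,\infty)$.*  Consider the limit map with $c=1$, and write $\tau$ for $\tau_\infty$. Changing $c$ only translates $q$ in time and adds $\ln c$ to it. So it is enough to show that $\max q>0$. Lemma 6 then applies with some fixed $c<1$.

First we show, by Ushiki's argument [11], that $q$ is not constant. In the variables $(a,b)=(\tau e^{-p_-},\tau e^{-S})$ the map is
$$a^+=ae^{b},\qquad b^+=be^{-a^+},$$
a holomorphic automorphism of $\mathbb C^2$. If $q$ were constant, it would vanish by Lemma 5. The front would then lie both on the strong unstable curve of $(0,\tau)$ and on the strong stable curve of $(\tau,0)$.

Poincaré linearization presents each of these curves as an injectively immersed copy of $\mathbb C$. Glue the two copies wherever their germs coincide. By the identity theorem the result $X$ is Hausdorff, so it is a connected Riemann surface. It contains a copy of $\mathbb C$ as a proper subset.

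Lift that copy injectively to the universal cover of $X$. The cover is not the disc, by Liouville's theorem. It is not $\mathbb C$, because an injective entire function is onto. So $X$ is the sphere, and its nonconstant holomorphic map to $\mathbb C^2$ is a contradiction.

Now put $Y=e^{-q}$ and $\varphi=B/(\tau Y)$. By (6), $\varphi(t+\tau)=\varphi(t)+1$. After an integration by parts, Lemma 5 reads
$$\oint Y\,d\varphi=1.$$
The pair $(\varphi,Y)$ determines the orbit, and the left end of the orbit determines $t$. So $t\mapsto(\varphi\bmod1,Y)$ is a simple closed curve going once around the cylinder. By Green's theorem the region between this curve and $\{Y=0\}$ has area $1$. Since $Y$ is not constant, that area exceeds $\min Y$. Thus $\min Y<1$, which means $\max q>0$. This proves (a).

For (b), Theorem 2 provides a constant $A_0$ such that
$$e^{-21w/l}\le\Delta\le e^{-19w/l}\qquad\text{whenever }\ \sqrt{A_0w}\le l\le w/A_0 .$$
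For large $w$ there is a degree in $[\sqrt{A_0w},2\sqrt{A_0w}]$ compatible with the rate $R$, and it gives the upper bound.

The lower bound follows from the same display for $l$ in its range. For $l<\sqrt{A_0w}$ it follows from (13), since $r=l/(1-R)$. For $l>w/A_0$ and large $w$, part (a) bounds $\Delta$ below by a positive constant. ∎
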